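\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.8cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PJ}{\mathcal{P}}
\newcommand{\RF}{\mathcal{R}}
\newcommand{\DR}{\mathcal{T}}
\DeclareMathOperator{\Fix}{Fix}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\begin{document}
\title{Convergence of the approximate Douglas-Rachford algorithm:\\
a short proof by separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of D\'iaz
Mill\'an, Ferreira and Ugon for the Douglas-Rachford algorithm with feasible
inexact projections. The proof rests on one inequality, the sum of the two that
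define an iteration. It shows that the distance from the iterates to each
feasible point converges, and in the limit it yields a linear functional
separating the two sets. This functional is monotone along the iterates, which
forces them to converge. No nonexpansiveness property and no prior knowledge of
fixed points is used. The compactness assumption of the original theorem is not
needed, and the argument also gives weak convergence in Hilbert spaces.
\end{abstract}
\noindent{\bf AMS:} 65K05, 90C25.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Given two nonempty closed convex sets $A,B\subset\R^n$, the convex feasibility
problem is to
\begin{equation}\label{eq:problem}
\mbox{find } c\in A\cap B.
\end{equation}
The {\it Douglas-Rachford (DR) algorithm} \cite{DR,LM} solves it using one
projection onto each set per iteration. In the {\it approximate Douglas-Rachford
(ApDR) algorithm} of D\'iaz Mill\'an, Ferreira and Ugon \cite{DFU}, both
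projections may be inexact, with tolerances set by the residual of the previous
iteration. Their main result \cite[Theorem~7]{DFU} assumes that $A$ is compact,
that $A\cap B\neq\varnothing$, and that the forcing parameters satisfy
$2(\epsilon_k+\delta_k)\leq\bar\epsilon<1$. It states that the iterates converge
to a fixed point $x^*$ of the exact DR operator, and that their inexact
projections onto $A$ converge to the projection of $x^*$ onto $A$, which solves
Problem~\eqref{eq:problem}.

The purpose of this note is to prove that theorem more simply. The only proof we
know, that of \cite{DFU}, estimates the distance from the iterates to an
arbitrary fixed point of the DR operator. To do so it carries a perturbed
nonexpansiveness inequality from the inexact projection to an inexact reflection,
and from there to an inexact DR operator \cite[Propositions~3, 5 and~6]{DFU}. It
also needs the relation between fixed points and solutions, a bound on the
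distance between inexact and exact projections, and the continuity of the
projection \cite[Propositions~2 and~4, Lemma~1]{DFU}. We use none of these
results. We estimate only distances to points of $A\cap B$, for which it is
enough to add the two inequalities that define an iteration. The limit need not
lie in $A\cap B$, so one more observation is required: {\it each step of the
algorithm is a point of $B$ minus a point of $A$, so any linear functional that
separates $A$ from $B$ is monotone along the iterates}. The same summed
inequality supplies the functional we need.

The usual proofs for the exact algorithm also measure distances to fixed points,
or to the corresponding primal-dual solutions. The standard one shows that the DR
operator is firmly nonexpansive, see \cite{ACT,LM}. Svaiter's simplified proof
\cite{SvSimple}, written for maximal monotone operators with exact resolvents,
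uses Fej\'er monotonicity in a product space. The relative-error methods of
\cite{EY,SvInexact} differ from the ApDR algorithm: the first solves one
subproblem exactly, and the second uses the current residual and under-relaxes
the step.

Several of our ingredients have precedents. Absorbing the error by adding the
previous squared residual to the squared distance is an idea of \cite{DFU}, where
limits are also taken in the defining inequalities. For exact projections and a
test point in $A\cap B$, our summed inequality is a case of the fundamental
inequality of Davis and Yin \cite[Proposition~4]{DY}. Adding such inequalities
before passing to a weak limit is the device of \cite[Lemma~B.2]{SvInexact}.
Finally, writing the limit as a feasible point plus a separating vector reflects
the description of the fixed points of the DR operator by Bauschke, Combettes and
Luke \cite{BCL}. None of these results is assumed below.

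Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:inexact} recalls
inexact projections and derives the summed inequality. Section~\ref{sec:apdr}
contains the algorithm and the convergence proof, and Section~\ref{sec:concl} has
some closing comments.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:prelim}

Throughout, $A$, $B$ and $C$ are nonempty closed convex subsets of $\R^n$. We
write $\PJ_C(v)$ for the point of $C$ nearest to $v$, and
$\RF_C(v):=2\PJ_C(v)-v$ for the reflection. The {\it DR operator} is
\[
\DR_{A,B}(v):=\tfrac12\big(v+\RF_B(\RF_A(v))\big),
\]
and $\Fix\DR_{A,B}$ is its set of fixed points. We will use the identity
\begin{equation}\label{eq:cos}
2\langle p,q\rangle=\|p\|^2+\|q\|^2-\|p-q\|^2
\end{equation}
and one standard fact about projections.

\begin{lemma}\label{le:proj}
If $y\in C$ and $\langle w,z-y\rangle\leq0$ for all $z\in C$, then
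$\PJ_C(y+w)=y$.
\end{lemma}
\begin{proof}
By \eqref{eq:cos}, $\|y+w-z\|^2\geq\|w\|^2+\|z-y\|^2$ for all $z\in C$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Feasible inexact projections}\label{sec:inexact}

In \cite{DFU} the projections are approximated by the conditional gradient method
\cite{FW}. For convergence, all that matters is the inequality satisfied by its
output, which is recorded in the following definition; see also \cite{OFS}.

\begin{definition}\label{def:inexact}
Let $y\in C$, $u,v\in\R^n$ and $\epsilon\geq0$. The set of {\it feasible inexact
projections} of $u$ onto $C$ with tolerance $\epsilon\|y-v\|^2$
is\footnote{This is inequality (6) of \cite{DFU}, the one used in the proofs
there. In formula (7) of \cite{DFU}, the vector $u-y^+$ is misprinted as
$v-y^+$.}
\[
\PJ^\epsilon_C(y,v,u):=\big\{y^+\in C:~
\langle u-y^+,z-y^+\rangle\leq\epsilon\|y-v\|^2\ \mbox{ for all } z\in C\big\}.
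\]
\end{definition}

We now add the two inequalities of one iteration, keeping their test points
independent.

\begin{proposition}\label{pr:sum}
Let $y_A\in A$, $y_B\in B$, $x\in\R^n$ and $\epsilon,\delta\geq0$. Take
$y_A^+\in\PJ^\epsilon_A(y_A,y_B,x)$ and
$y_B^+\in\PJ^\delta_B(y_B,y_A,2y_A^+-x)$, and put $d:=y_B^+-y_A^+$ and
$x^+:=x+d$. Then
\[
\langle x-y_A^+,a-b\rangle+\langle d,x^+-b\rangle
\leq(\epsilon+\delta)\|y_B-y_A\|^2,\qquad\forall a\in A,~b\in B.
\]
\end{proposition}
\begin{proof}
Put $w:=x-y_A^+$. Since $2y_A^+-x-y_B^+=-(w+d)$, Definition~\ref{def:inexact}
gives
\[
\langle w,a-y_A^+\rangle\leq\epsilon\|y_B-y_A\|^2,\qquad
\langle w+d,y_B^+-b\rangle\leq\delta\|y_B-y_A\|^2.
\]
The left-hand sides add up to $\langle w,a-b\rangle+\langle d,w+y_B^+-b\rangle$,
and $w+y_B^+=x^+$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Approximate Douglas-Rachford algorithm}\label{sec:apdr}

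We first recall the iteration of \cite[Algorithm~2]{DFU}.

\begin{algo}[ApDR]\label{alg:apdr}
Choose $x^1\in\R^n$, $y_A^0\in A$, $y_B^0\in B$ and forcing parameters
$\epsilon_k,\delta_k\geq0$. For $k=1,2,\ldots$, take
\begin{gather*}
y_A^k\in\PJ_A^{\epsilon_k}\big(y_A^{k-1},y_B^{k-1},x^k\big),\qquad
y_B^k\in\PJ_B^{\delta_k}\big(y_B^{k-1},y_A^{k-1},2y_A^k-x^k\big),\\
x^{k+1}:=x^k+y_B^k-y_A^k.
\end{gather*}
\end{algo}

\begin{remark}
In \cite{DFU} the iteration is halted if $y_A^k=y_B^k$. This point then solves
Problem~\eqref{eq:problem}, and there is no limit to study. The convergence
theorem concerns infinite sequences, so we have omitted the test. The proof below
applies whether or not $y_A^k=y_B^k$ for some $k$.
\end{remark}

The next result is \cite[Theorem~7]{DFU}, without the assumption that $A$ is
compact.

\begin{theorem}\label{th:main}
Suppose that $A\cap B\neq\varnothing$ and that
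$2(\epsilon_k+\delta_k)\leq\bar\epsilon<1$ for all $k\geq1$. Then the sequence
$(x^k)$ of Algorithm~\ref{alg:apdr} converges to some $x^*\in\Fix\DR_{A,B}$, and
$(y_A^k)$ converges to $\PJ_A(x^*)\in A\cap B$.
\end{theorem}
\begin{proof}
Put $d^k:=y_B^k-y_A^k$ for $k\geq0$. By Proposition~\ref{pr:sum}, for all
$k\geq1$,
\begin{equation}\label{eq:key}
\langle x^k-y_A^k,a-b\rangle+\langle d^k,x^{k+1}-b\rangle
\leq\tfrac{\bar\epsilon}{2}\|d^{k-1}\|^2,\qquad\forall a\in A,~b\in B.
\end{equation}

\smallskip\noindent{\it Step 1: distances to feasible points converge.}
Fix $c\in A\cap B$ and put $V_k:=\|x^k-c\|^2+\|d^{k-1}\|^2$. By \eqref{eq:cos},
$2\langle d^k,x^{k+1}-c\rangle=V_{k+1}-\|x^k-c\|^2$, so \eqref{eq:key} with
$a=b=c$ reads
\[
V_{k+1}\leq V_k-(1-\bar\epsilon)\|d^{k-1}\|^2 .
\]
Hence $(V_k)$ converges and $d^k\to0$, and therefore $(\|x^k-c\|)$ converges. In
particular, $(x^k)$ is bounded. So is $(y_A^k)$: this is trivial if $A$ is
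compact, and in general \eqref{eq:cos} and Definition~\ref{def:inexact} give
$\|y_A^k-c\|^2\leq\|x^k-c\|^2+2\langle x^k-y_A^k,c-y_A^k\rangle\leq V_k$.

\smallskip\noindent{\it Step 2: each cluster point gives a separating
functional.}
Let $(x^*,y^*)$ be any cluster point of the bounded sequence $(x^k,y_A^k)$, and
put $w:=x^*-y^*$, which may be zero. Since $d^k\to0$ and both sets are closed,
$y^*\in A\cap B$. The second term and the right-hand side of \eqref{eq:key} tend
to zero, so passing to the limit along a subsequence gives
\begin{equation}\label{eq:sep}
\langle w,a-b\rangle\leq0,\qquad\forall a\in A,~b\in B.
\end{equation}
Taking first $b=y^*$ and then $a=y^*$, we obtain from Lemma~\ref{le:proj} that
$\PJ_A(y^*+w)=y^*=\PJ_B(y^*-w)$. Thus $\RF_A$ sends $x^*=y^*+w$ to $y^*-w$, and
$\RF_B$ sends this point back to $x^*$. Hence $x^*\in\Fix\DR_{A,B}$ and
$y^*=\PJ_A(x^*)$.

\smallskip\noindent{\it Step 3: the functional is monotone along the iterates.}
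By \eqref{eq:sep},
\begin{equation}\label{eq:mono}
\langle w,x^{k+1}-x^k\rangle=\langle w,y_B^k-y_A^k\rangle\geq0 .
\end{equation}
So the bounded sequence $(\langle w,x^k-y^*\rangle)$ converges, as does
$(\|x^k-y^*\|^2)$ by Step~1. Evaluating along a subsequence on which
$x^k\to x^*$, we see that both limits equal $\|w\|^2$. Therefore
\[
\|x^k-x^*\|^2=\|x^k-y^*\|^2-2\langle w,x^k-y^*\rangle+\|w\|^2
\longrightarrow0 .
\]
Every cluster point $(x^*,y^*)$ thus satisfies $x^*=\lim x^k$ and
$y^*=\PJ_A(x^*)$. So the bounded sequence $(x^k,y_A^k)$ has only one cluster
point, and converges to it.
\end{proof}

\begin{remark}
Step~3 has a geometric meaning when $w\neq0$. By Step~1, all cluster points of
$(x^k)$ lie on the sphere through $x^*$ centred at $y^*$. By \eqref{eq:mono},
they also lie on the hyperplane tangent to this sphere at $x^*$. The sphere and
the hyperplane meet only at $x^*$.
\end{remark}

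We close the section with the infinite-dimensional case. Only the end of the
proof changes, where we compare two cluster points in the manner of Opial
\cite{Opial}.

\begin{theorem}\label{th:hilbert}
Theorem~\ref{th:main} holds in any real Hilbert space, with both sequences
converging weakly.
\end{theorem}
\begin{proof}
In a Hilbert space, bounded sequences have weakly convergent subsequences and
closed convex sets are weakly closed \cite{BC}. Lemma~\ref{le:proj},
Proposition~\ref{pr:sum} and Step~1 are unchanged. Since $d^k\to0$ in norm and
the first term of \eqref{eq:key} is linear in $(x^k,y_A^k)$, Step~2 and
\eqref{eq:mono} hold for every weak subsequential limit of $(x^k,y_A^k)$.

Let $(x^*,y^*)$ and $(x',y')$ be two such limits, and put $w:=x^*-y^*$ and
$w':=x'-y'$. The sequences $(\langle w,x^k\rangle)$ and
$(\langle w',x^k\rangle)$ converge by \eqref{eq:mono}, and
\[
2\langle y^*-y',x^k\rangle=\|x^k-y'\|^2-\|x^k-y^*\|^2+\|y^*\|^2-\|y'\|^2
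\]
converges by Step~1. As $x^*-x'=(y^*-y')+w-w'$, the sequence
$(\langle x^*-x',x^k\rangle)$ converges too. Its limit equals both
$\langle x^*-x',x^*\rangle$ and $\langle x^*-x',x'\rangle$, so $x^*=x'$, and then
$y^*=\PJ_A(x^*)=y'$. The bounded sequence $(x^k,y_A^k)$ therefore has only one
weak subsequential limit, and converges weakly to it.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{sec:concl}

The convergence theorem for the ApDR algorithm follows from the definition of an
iteration, the identity \eqref{eq:cos}, the convergence of bounded monotone
sequences and the Bolzano-Weierstrass theorem. The one-line observation
\eqref{eq:mono} removes the need to estimate distances to general fixed points,
and with it the inexact reflection and DR operators. The argument also covers two
cases left for future work in \cite{DFU}, namely two unbounded sets and infinite
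dimension. In the latter case norm convergence can fail even with exact
projections \cite{BLW}. Compactness still matters for implementation, since it
ensures that the linear subproblems of the conditional gradient method have
solutions.

\end{document}
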